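# Many Optimizers, One Classifier: Where Implicit Bias Stops Mattering

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, different optimizers maximize the margin in different norms, and this is the usual explanation for differences in their test performance. We determine the sample size at which this explanation ceases to apply. Draw $n$ points from any isotropic log-concave distribution on $\mathbb R^d$ and label them by a linear classifier. Consider all descent methods whose steps have cosine at least $1/\kappa$ with the negative gradient, however their preconditioners vary, together with the max-margin solutions of all norms within a factor $\kappa$ of the Euclidean norm. We prove that once $n\gg\kappa d$, these classifiers have the same test error up to a factor $1+o(1)$ and share all but a vanishing fraction of their mistakes. The threshold $\kappa d$ is optimal for every such distribution. Once $n\gg\kappa d^6$, they are exactly the same classifier. For Gaussian features, the sharp threshold for exact equality is $\kappa d^3$. None of these results requires identifying an optimizer's implicit bias.

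## 1 Introduction

A separable training set admits many interpolating linear classifiers, and the optimizer decides which one is returned. Gradient descent (GD) maximizes the Euclidean margin [20], while steepest descent maximizes the margin in its own norm [7]. For adaptive methods, the answer can depend on the entire trajectory [16].

Vaswani et al. [22] approached this variety by starting from the solution. They argued that each interpolating classifier maximizes the margin in some quadratic norm, and asked which norms generalize best. They proposed the norm induced by the empirical covariance, along with heuristics for steering an optimizer towards it. This leaves a basic question: *when does the choice of optimizer, or of norm, change the predictions?*

We answer this question for log-concave features. The answer depends on a single parameter $\kappa$, which measures how far the optimizer's geometry is from that of the data. For $n\ll\kappa d$, the choice can change the test error by an arbitrarily large factor. For $n\gg\kappa d$, it does not change even the leading constant.

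### 1.1 Background and Contributions

**General optimizers**: Implicit bias is usually derived one method at a time [7, 16, 20, 23]. For Adam alone, it depends on the stability constant [5] and on the step-size schedule [6]. In Section 2, we control all methods satisfying a standard descent inequality [1], using two geometric quantities of the training set. The preconditioner may change arbitrarily between steps.

**Generalization**: Under log-concave features, every interpolator has error $O(d/n)$ [4]. This bound does not compare interpolators, since the target itself interpolates and has zero error. Precise asymptotics are known for particular fixed norms, with Gaussian data [10, 14, 18] and in some universality classes [13]. Other work exhibits settings in which optimizer geometry changes generalization [8]. Our main result (Section 3.1) compares all optimizers and all norms on the same sample, including norms chosen after seeing the data. It holds for every isotropic log-concave distribution at the optimal sample size.

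**Exact equality**: With strong over-parameterization, different *losses* give the same classifier because every point becomes a support vector [3, 15]. In Section 3.2, we prove that with strong under-parameterization, different *optimizers* give the same classifier. This extends to the squared hinge loss, where convergence to the max-margin solution is not guaranteed in general [22].

**Techniques**: The stability of a linear program's solution under small perturbations of its objective is classical [12]. We quantify it for a random facet of the convex hull of the data. We use the Blaschke change of variables, as in the smoothed analysis of the simplex method [21], which also bounds the distance from a ray to the boundary of a facet. To reach a sample size linear in $d$, we combine it with a net argument in the style of [17] and the solution of the slicing problem [9].

## 2 Linear classification with a general optimizer

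Write $z_i=y_ix_i$ and $\mu(w)=\min_i\langle w,z_i\rangle$. Call $w$ an *interpolator* if $\mu(w)>0$, and assume that one exists. The norm $\|\cdot\|$ is Euclidean. Let $u$ be the unit vector maximizing $\mu$, let $\gamma=\mu(u)$, and put $w_\perp=w-\langle u,w\rangle u$. Recall that $\gamma u$ is the shortest vector in $\mathcal K=\operatorname{conv}\{z_i\}$. The training loss is $f(w)=\frac1n\sum_i\ell(\langle w,z_i\rangle)$. Throughout, $\kappa\ge2$.

**Definition 1.** A sequence $(w_k)$ is a *$\kappa$-descent sequence* if $f(w_k)\to0$ and its steps $\Delta_k=w_{k+1}-w_k$ satisfy

$$f(w_k)-f(w_{k+1})\ \ge\ \frac1{2\kappa}\|\nabla f(w_k)\|\,\|\Delta_k\|.\tag{1}$$

The *distortion* of a norm is the ratio of its maximum to its minimum on the Euclidean unit sphere.

**Lemma 1.** (a) Suppose a step satisfies the Armijo condition $f(w_{k+1})\le f(w_k)+\frac12\langle\nabla f(w_k),\Delta_k\rangle$. Then (1) holds if it is a steepest descent step for a norm of distortion at most $\kappa$. This includes $\Delta_k=-P_k\nabla f(w_k)$ for any positive definite $P_k$ of condition number at most $\kappa^2$.

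(b) Let $f$ be the logistic loss, with smoothness constant $L$. Diagonal and full-matrix Adagrad, with initial accumulator $\epsilon I$ and step-size $\eta\le\sqrt\epsilon/L$, generate $\kappa$-descent sequences whenever $\kappa^2\ge1+2f(w_0)/(\eta\sqrt\epsilon)$.

### 2.1 Exponential and logistic losses

Let $\mathcal W_\kappa$ consist of the following unit vectors:

- every limit point of $w_k/\|w_k\|$ along a $\kappa$-descent sequence for the exponential or logistic loss, from any initialization;
- every maximizer of $\mu(w)/N(w)$, for any norm $N$ of distortion at most $\kappa$.

The second group covers momentum and stochastic methods whenever they are known to maximize such a margin. Note that $u\in\mathcal W_\kappa$.

Two quantities control this set. The first is the angular width of the set of interpolators,

$$D=\sup_{\mu(w)>0}\|w_\perp\|/\langle u,w\rangle .$$

The second is the largest radius $\rho$ such that $\gamma u+e\in\mathcal K$ for all $e\perp u$ with $\|e\|\le\rho$. It measures how flat $\mathcal K$ is around its shortest vector.

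**Theorem 1.** For every separable training set:

(a) If $4\kappa D<1$, then $\mu(w)\ge(1-5\kappa D)\gamma$ for all $w\in\mathcal W_\kappa$.

(b) If $\rho>4\kappa\gamma$, then $\mathcal W_\kappa=\{u\}$.

(c) If $\rho<3\kappa\gamma/8$, then $u$ is not the max-margin direction of some quadratic norm of distortion $\kappa$.

Thus, up to a constant factor, the ratio $\rho/\gamma$ decides whether any optimizer in the class can differ from GD.

### 2.2 Squared hinge loss

For $\ell(s)=(1-s)_+^2$, every point with $\mu(w)\ge1$ is a minimizer, so the initialization and step length must be restricted. Vaswani et al. [22] enforce convergence to the max-margin solution by a projection that requires knowing $\gamma$. When $\mathcal K$ is sufficiently flat, no projection is needed.

**Proposition 1.** Suppose $\rho\ge16\kappa\gamma\sqrt n$. Every $\kappa$-descent sequence for the squared hinge loss with $w_0=0$ and $\|\Delta_k\|\le\sqrt{f(w_k)}/(4\gamma)$ converges to $u/\gamma$.

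## 3 Under-parameterized classification with random data

Let $d\ge4$. Draw $x_1,\dots,x_n$ independently from a log-concave distribution with mean zero and identity covariance. Set $y_i=\operatorname{sign}\langle w^*,x_i\rangle$, where $w^*$ is an arbitrary unit vector. For a fresh point $x$, define

$$\operatorname{dis}(w,w')=\Pr\big(\operatorname{sign}\langle w,x\rangle\ne\operatorname{sign}\langle w',x\rangle\big),\qquad \operatorname{err}(w)=\operatorname{dis}(w,w^*).$$

### 3.1 Generalization

**Theorem 2.** For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following properties.

(a) If $n\ge C_\delta\kappa d$, then with probability at least $1-\delta$,

$$\operatorname{dis}(w,w')\le\delta\operatorname{err}(w)\qquad\text{for all }w,w'\in\mathcal W_\kappa .$$

In particular, $|\operatorname{err}(w')-\operatorname{err}(w)|\le\delta\operatorname{err}(w)$.

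(b) If $C_\delta d\le n\le\kappa d/C_\delta$, there is a norm of distortion $\kappa$, independent of the sample, whose max-margin solutions satisfy $\operatorname{err}(w)\le\delta\operatorname{err}(u)$ with probability at least $1-\delta$.

For fixed hyperparameters as in Lemma 1, Adagrad therefore makes asymptotically the same mistakes as GD once $n\gg d$. All $\ell_p$ norms have distortion at most $\sqrt d$, so the same holds for sign descent and greedy coordinate descent once $n\gg d^{3/2}$. The theorem also constrains the norms constructed in [22]. An interpolator whose error differs from that of GD by a constant factor can only maximize the margin in norms of distortion $\Omega(n/d)$.

We next consider the covariance norm $\|Xw\|$ advocated in [19, 22], where $X$ is the feature matrix.

**Corollary 1.** Let the features be centered and log-concave, with a covariance of condition number $\chi$. If $n/(d\sqrt\chi)\to\infty$, the ratio of the test errors of the max-margin solutions for $\|Xw\|$ and $\|w\|$ tends to one in probability.

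Indeed, after whitening, the second norm has distortion $\sqrt\chi$. The first has distortion tending to one, since the empirical covariance converges in operator norm when $n/d\to\infty$ [2]. Theorem 2(a) then applies. In this model, any first-order benefit of the covariance norm is confined to $n=O(d\sqrt\chi)$.

### 3.2 Exact equality

With polynomially more data, the remaining differences vanish.

**Theorem 3.** For each $\delta\in(0,1)$ there is $C_\delta$ such that, if $n\ge C_\delta\kappa d^6$, then $\mathcal W_\kappa=\{u\}$ with probability at least $1-\delta$. If $n\ge C_\delta\kappa^2d^{12}$, the condition on $\rho$ in Proposition 1 also holds with that probability.

We do not claim that these exponents are optimal. For Gaussian features we determine the correct exponent for $\mathcal W_\kappa$.

**Theorem 4.** Let the features be standard Gaussian, with $d\to\infty$ and $n/d\to\infty$.

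(a) If $n/(\kappa d^3)\to\infty$, then $\mathcal W_\kappa=\{u\}$ with probability tending to one.

(b) If $n/(\kappa d^3)\to0$, then with probability tending to one there are two quadratic norms of distortion at most $\kappa$ with different max-margin directions.

## 4 Conclusion

For log-concave features, implicit bias can affect first-order generalization up to a sample size of order $\kappa d$, and no further. After polynomially many samples, it has no effect on the classifier at all. These results concern the limiting directions of binary linear classifiers with noiseless labels. The dependence of $C_\delta$ on $\delta$, the validity of the $\kappa d^3$ threshold beyond Gaussians, and extensions to non-linear models remain open.

# Supplementary material

**Organization of the Appendix.** Appendix A contains the deterministic arguments. Appendix B treats log-concave features, and Appendix C treats Gaussian features.

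## A Main proofs for general optimizers

### A.1 Proof of Lemma 1

(a) Scale the norm so that $\|\cdot\|\le N\le\kappa\|\cdot\|$, and let $N^*$ be its dual. A steepest descent step satisfies

$$\langle-\nabla f,\Delta\rangle=N^*(\nabla f)N(\Delta)\ge\|\nabla f\|\|\Delta\|/\kappa .$$

The Armijo condition gives (1). A preconditioned step is the case $N(w)^2=w^\top P_k^{-1}w$.

(b) Write $g_k=\nabla f(w_k)$ and $\Delta_k=-\eta H_k^{-1}g_k$, where $H_k^2$ is $\epsilon I+\sum_{j\le k}g_jg_j^\top$ or its diagonal. Smoothness and $H_k\succeq\sqrt\epsilon I$ give the Armijo condition. Hence $\sum_kg_k^\top H_k^{-1}g_k\le2f(w_0)/\eta$. Since $H_k\succeq H_{k-1}$,

$$\operatorname{tr}(H_k-H_{k-1})\le\operatorname{tr}\big(H_k^{-1}(H_k^2-H_{k-1}^2)\big)=g_k^\top H_k^{-1}g_k .$$

Thus $H_k\preceq(\sqrt\epsilon+2f(w_0)/\eta)I$, and (a) applies. It also follows that $g_k\to0$. Finally, $\|g_k\|\ge\frac\gamma n\sum_i|\ell'(\langle w_k,z_i\rangle)|$, so $f(w_k)\to0$. ∎

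### A.2 Proof of Theorem 1

Put $G(w)=\gamma\langle u,w\rangle-\mu(w)$. Testing $w$ against the disc of radius $\rho$ in $\mathcal K$ gives

$$G(w)\ge\rho\|w_\perp\|.\tag{2}$$

*A static inequality.* Let $w$ be an interpolator. Suppose some $p\in\mathcal K$ satisfies $\|p\|\le4\kappa\gamma$ and $\langle w,p\rangle\le\mu(w)+A$. Since $\langle u,w\rangle>0$ and $\langle u,p\rangle\ge\gamma$, we obtain

$$G(w)\le A+4\kappa\gamma\|w_\perp\|.$$

In case (a), use $\gamma\|w_\perp\|\le D(G(w)+\mu(w))$. In case (b), use (2). Either way,

$$G(w)\le C_0A+\varepsilon\mu(w),\tag{3}$$

where $C_0$ does not depend on $w$. Here $\varepsilon=4\kappa D/(1-4\kappa D)$ in case (a), and $\varepsilon=0$ in case (b). We claim that $G(w)\le\varepsilon\mu(w)$ on $\mathcal W_\kappa$.

*Norms.* Let $\|\cdot\|\le N\le\kappa\|\cdot\|$, and let $w$ maximize $\mu/N$, with value $\gamma_N\le\gamma$. Then $w$ maximizes the concave function $\mu-\gamma_NN$. So some $p\in\mathcal K$ with $\langle w,p\rangle=\mu(w)$ lies in $\gamma_N\partial N(w)$. It has $\|p\|\le\kappa\gamma$, and (3) applies with $A=0$.

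*Descent sequences.* Discard finitely many iterates, so that all remaining ones interpolate. Both losses satisfy $\frac12e^{-s}\le-\ell'(s)\le\ell(s)\le e^{-s}$ for $s\ge0$. Put $F=-\log f$, and let $p_k\in\mathcal K$ be the average of the $z_i$ with weights proportional to $-\ell'(\langle w_k,z_i\rangle)$. The $i$th weight is at most $2e^{-(\langle w_k,z_i\rangle-\mu(w_k))}$. At $w_k$, we therefore have

$$\mu\le F\le\mu+\log(2n),\qquad\langle w_k,p_k\rangle\le\mu+n,\qquad\|\nabla f\|/f\ge\|p_k\|/2 .$$

Dividing (1) by $f(w_k)$ gives

$$\frac{\|p_k\|\|\Delta_k\|}{4\kappa}\le1-\frac{f(w_{k+1})}{f(w_k)}\le\min\{1,\ F(w_{k+1})-F(w_k)\}.$$

Consider the potential $\Psi_k=\gamma\langle u,w_k\rangle-F(w_k)$. If $\|p_k\|\ge4\kappa\gamma$, then $\Psi_{k+1}\le\Psi_k$. Otherwise (3) gives $\Psi_k\le C_0n+\varepsilon F(w_k)$, and $\|p_k\|\ge\gamma$ gives $\Psi_{k+1}\le\Psi_k+4\kappa$. Since $F(w_k)$ is positive and nondecreasing, induction yields

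$$\Psi_k\le\max\{\Psi_0,\ C_0n+4\kappa\}+\varepsilon F(w_k).$$

Thus $G(w_k)\le\varepsilon\mu(w_k)+O(1)$. Dividing by $\|w_k\|\to\infty$ proves the claim.

In case (a), the claim reads $\mu(w)\ge(1-4\kappa D)\gamma\langle u,w\rangle$, and $\langle u,w\rangle\ge1-D$. In case (b), it combines with (2) to give $w=u$.

*Part (c).* For $b\ge1$, the matrix $\operatorname{diag}(1,b^2)$ maps $(b,1)$ to a multiple of $(1,b)$. The angle between these vectors has tangent $(b^2-1)/(2b)$. Hence, for any two directions at this angle, some quadratic norm of distortion $b$ has its gradient at the first pointing along the second.

Since $\rho<\gamma(\kappa^2-1)/(2\kappa)$, convexity gives $e\perp u$ of length $\gamma(\kappa^2-1)/(2\kappa)$ with $\gamma u+e\notin\mathcal K$. Choose a quadratic norm of distortion $\kappa$ whose gradient at $u$ points along $\gamma u+e$. The optimality condition for norms then fails at $u$. ∎

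### A.3 Proof of Proposition 1

Put $r_i=(1-\langle w,z_i\rangle)_+$, $h=\sqrt f=\|r\|/\sqrt n$, and $\omega=1-\gamma\langle u,w\rangle$. By (2),

$$\omega+\rho\|w_\perp\|\le1-\mu(w)\le\sqrt n\,h.\tag{4}$$

We show by induction that $\omega_k\ge h_k/4$. Initially both $\omega$ and $h$ equal one, and $h_k$ is nonincreasing. If $\omega_k>h_k/2$ or $h_k=0$, the bound on the step length preserves the inequality.

Otherwise $0<\omega\le h/2\le1/2$ at $w=w_k$, so $\langle u,w\rangle>0$. With $p=\sum_ir_iz_i/\|r\|_1\in\mathcal K$,

$$\|r\|^2=\|r\|_1(1-\langle w,p\rangle)\le\|r\|_1(\omega+\|w_\perp\|\|p\|).$$

Divide by $n$, and use (4) and $\|\nabla f\|=2\|r\|_1\|p\|/n$. This gives $h^2\le h^2/2+\sqrt n\,h\|\nabla f\|/(2\rho)$, so $\|\nabla f\|\ge16\kappa\gamma h$. By (1),

$$h_k-h_{k+1}\ge\frac{f(w_k)-f(w_{k+1})}{2h_k}\ge4\gamma\|\Delta_k\|.$$

Hence $\omega-h/4$ does not decrease, which completes the induction. Since $h_k\to0$, inequality (4) gives $w_k\to u/\gamma$. ∎

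## B Main proofs for log-concave features

### B.1 Preliminaries

We use the following published results.

- **(F1)** Linear images, independent sums and hyperplane slices of log-concave laws are log-concave. An isotropic log-concave density on $\mathbb R^j$ is at least $2^{-8j}$ on the ball of radius $1/9$. For $j\le3$, it is at most $Ce^{-c\|x\|}$ [11]. Consequently, $\operatorname{dis}(w,w')$ is within absolute constant factors of the angle between $w$ and $w'$.
- **(F2)** An isotropic log-concave density on $\mathbb R^j$ is at most $C^j$, for an absolute constant $C$ [9].
- **(F3)** With probability at least $1-\delta$, every interpolator has error at most $C(d+\log(1/\delta))/n$ [4].

If Theorem 2 or 3 failed for some $\delta$, there would be a sequence of counterexamples with $C_\delta\to\infty$. It therefore suffices to work along sequences with $n/d\to\infty$ in which $d$ is constant or tends to infinity. The distribution and $\kappa$ may vary along the sequence. We write $O_P$ and $o_P$ for orders in probability.

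### B.2 The facet above the origin

Take $w^*$ as the first coordinate vector, put $m=d-1$, and write $z=(s,\xi)\in\mathbb R\times\mathbb R^m$. If $x$ has density $\varphi$, then $z$ has density $\varrho(z)=(\varphi(z)+\varphi(-z))\mathbf 1\{s>0\}$.

By (F1) and (F3), all interpolators lie within angle $O_P(d/n)$ of $w^*$. In particular,

$$D=O_P(d/n).\tag{5}$$

With probability tending to one, the origin is interior to $\operatorname{conv}\{\xi_j\}$. Otherwise $(1,Le)$ would interpolate for some unit $e$ and every $L>0$.

On this event, the lower boundary of $\mathcal K$ has a supporting hyperplane $s=t+\langle v,\xi\rangle$ above $\xi=0$. Almost surely, any $m$ of the $\xi_j$ are linearly independent, and no $d+1$ data points share a hyperplane. So this hyperplane is unique and contains exactly $d$ data points, the vertices of a facet. Their $\xi$-parts form a simplex $S$ with the origin in its interior.

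List these $\xi$-parts in random order as the rows of $\Xi\in\mathbb R^{d\times m}$. Let $\lambda$ be the barycentric coordinates of the origin, so that $\Xi^\top\lambda=0$. Define

$$\hat w=(1,-v),\qquad\nu=\lambda/\|\lambda\|,\qquad\zeta=\Xi v/\|v\|.$$

Then $\mu(\hat w)=t=\sum_i\lambda_is_i>0$ and $\lambda_i\ge\nu_i/\sqrt d$.

Let $q(t,v)=\Pr(s<t+\langle v,\xi\rangle)$ for a fresh point. Changing variables from the $d$ heights $s_i$ to $(t,v)$ shows that $(t,v,\Xi)$ has density

$$\binom nd(1-q)^{n-d}\,|\det[\mathbf 1,\Xi]|\;\mathbf 1\{0\in S\}\prod_{i=1}^d\varrho(t+\langle v,\xi_i\rangle,\xi_i).\tag{6}$$

Given the facet, the other $n-d$ points are independent draws conditioned to lie above its hyperplane.

Since $\hat w$ interpolates, $\|v\|=O_P(d/n)$. A fresh point below the hyperplane must be a vertex of the facet for the enlarged sample. By exchangeability, this has probability at most $d/(n+1)$, so $q=O_P(d/n)$. By (F1),

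$$q\ge\Pr(s<t,\ \langle v,\xi\rangle\ge0)\ge c\min(t,1).$$

Hence $t=O_P(d/n)$ as well.

Fix a large constant $B$. Let $\mathcal E$ be the event that the facet exists and $t,\|v\|\le Bd/n$. Its limiting probability can be made arbitrarily close to one, so we may work on $\mathcal E$. From now on, constants $c,C$ may depend on $B$. A statement holds *with high probability* if the probability that it fails while $\mathcal E$ holds tends to zero.

### B.3 Regularity of the facet

Fix $(t,v)$ in the range allowed by $\mathcal E$, and fix $d$ signs. Let $P_0$ be the law under which the rows of $\Xi$ are independent, with densities proportional to $\varphi(\pm(t+\langle v,\xi\rangle,\xi))$.

For $(s,\xi)=\pm x$ and a unit vector $e$, the pair $(s-\langle v,\xi\rangle,\langle e,\xi\rangle)$ is centered and log-concave, with covariance $I+o(1)$. By (F1), the normalizing constants of the row densities lie in $[c,C]$. Moreover, under $P_0$ each $\langle e,\xi_i\rangle$ has density at most $Ce^{-c|\cdot|}$. Each row is therefore log-concave, with covariance at least $cI$ and $E_0\|\xi_i\|^2\le Cd$.

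**Lemma 2.** Put $J=d^{-d/2}|\det[\mathbf 1,\Xi]|$. For every event $A$ determined by $(t,v,\Xi)$,

$$\Pr(\mathcal E\cap A)\le C^d\operatorname{avg}_{t,v}\max_{\rm signs}E_0[J\mathbf 1_A]\le C^d\operatorname{avg}_{t,v}\max_{\rm signs}P_0(A)^{1/2}.$$

The average is uniform over $0<t\le Bd/n$ and $\|v\|\le Bd/n$. Under $P_0$, the event $A$ is understood to include $0\in S$.

*Proof.* This range has volume at most $(Cd/n)^dd^{-d/2}$, and $\binom nd\le(en/d)^d$. Expanding the product in (6) into $2^d$ terms gives the first bound. Hadamard's inequality gives $E_0J^2\le C^d$, so the second follows from Cauchy–Schwarz. ∎

Write $\|\Xi\|_{2\to1}=\sup_{\|e\|=1}\|\Xi e\|_1$. A Chernoff bound and a $1/2$-net of the sphere give $P_0(\|\Xi\|_{2\to1}>Ld)\le C^de^{-cLd}$. Lemma 2 then yields

$$\begin{aligned}
\Pr(\mathcal E,\ \|\Xi\|_{2\to1}>Ld)&\le C^de^{-cLd},\\
\Pr(\mathcal E,\ \|v\|\le\varepsilon d/n)&\le C^d\varepsilon^{d-1},\\
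\Pr(\mathcal E,\ t\le\varepsilon d/n)&\le C^d\varepsilon.
\end{aligned}\tag{7}$$

**Lemma 3.** Let $d\to\infty$. The following hold with high probability.

(i) $\|\Xi\|_{2\to1}\le Cd$ and $\|v\|\ge cd/n$.

(ii) The singular values $\sigma_j$ of $[\mathbf 1,\Xi]$ satisfy $\sum_j\log(1+d/\sigma_j^2)\le Cd$.

(iii) Fewer than $\theta d$ indices have $\nu_i<\varepsilon/\sqrt d$. Here $\theta\in(0,1/2)$ is any fixed number, and $\varepsilon>0$ depends only on $\theta$ and $B$.

(iv) $\sum_i\nu_i|\zeta_i|\ge c\sqrt d$ and $t\ge c\|v\|$.

*Proof.* Part (i) follows from (7).

(ii) Let $Y=\prod_j(1+d/\sigma_j^2)^{1/2}$. By Hadamard's inequality,

$$JY=\prod_j(1+\sigma_j^2/d)^{1/2}\le\prod_i\Big(1+\frac{1+\|\xi_i\|^2}d\Big)^{1/2}.$$

Thus $E_0[J\mathbf 1\{Y>L^d\}]\le(C/L)^d$. Apply Lemma 2 with a large constant $L$.

(iii) Let $\varepsilon\le1/2$, and suppose that (i) holds while (iii) fails. Round each coordinate of $\nu$ down to a multiple of $\varepsilon/\sqrt d$. The resulting vector $\nu'$ has at least $k=\lceil\theta d\rceil$ zero coordinates, and $1/2\le\|\nu'\|\le1$. Since $\Xi^\top\nu=0$,

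$$\|\Xi^\top\nu'\|\le\|\nu-\nu'\|_\infty\|\Xi\|_{2\to1}\le C\varepsilon\sqrt d.$$

By a volume bound, there are at most $C^d\varepsilon^{-(d-k)}$ possible vectors $\nu'$. For each fixed one, $\Xi^\top\nu'$ is log-concave under $P_0$, with covariance at least $cI$. By (F2), its density is at most $C^d$. The displayed event thus has $P_0$-probability at most $C^d\varepsilon^{d-1}$. A union bound gives $C^d\varepsilon^{k-1}$, and Lemma 2 proves the claim for small $\varepsilon$.

(iv) Under $P_0$, the $\zeta_i$ are independent with bounded densities. The probability that at least $d/4$ of them lie in $[-\varepsilon,\varepsilon]$ is at most $2^d(C\varepsilon)^{d/4}$. Apply Lemma 2, and use (iii) with $\theta=1/4$. With high probability, at least half the indices satisfy both $|\zeta_i|\ge c$ and $\nu_i\ge c/\sqrt d$. This gives the first claim.

Since $s_i>0$, we have $\zeta_i>-t/\|v\|$. Together with $\sum_i\lambda_i\zeta_i=0$, this gives $c\le\sum_i\lambda_i|\zeta_i|\le2t/\|v\|$. ∎

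### B.4 Nearly maximal margins determine the classifier

**Lemma 4.** Let $d\to\infty$, let $\varepsilon\to0$ be deterministic, and fix $\alpha\in(0,1)$. With high probability, every $b\in\mathbb R^m$ with $\mu(\hat w+(0,b))\ge(1-\varepsilon)t$ satisfies $\|b\|<\alpha t$.

*Proof.* The set of such $b$ is convex and contains zero. It suffices to exclude $b=\alpha te$ with $\|e\|=1$. For such a vector, the vertices of the facet satisfy $\langle e,\xi_i\rangle\ge-\varepsilon/\alpha$. Since $\Xi^\top\lambda=0$, the vector $e$ belongs to

$$T=\Big\{e:\ \|e\|=1,\ \sum_i\lambda_i|\langle e,\xi_i\rangle|\le2\varepsilon/\alpha\Big\}.$$

We first show that $T$ has a small net. We then use the other data points to exclude all of $T$.

*Step 1: a net of size $\exp(o(d))$.* By Lemma 3(iii), we can let $\theta\to0$ so slowly that $\theta^2\ge2\sqrt\varepsilon/\alpha$ and, with high probability, fewer than $\theta d$ indices have $\lambda_i<\sqrt\varepsilon/d$. For $e\in T$, at most $\theta d$ of the remaining indices have $|\langle e,\xi_i\rangle|>\theta$. Hence there is a set $I$ of at most $2\theta d$ rows whose removal leaves

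$$\|\Xi_{I^c}e\|\le\theta\sqrt d.$$

By Lemma 3(ii), at most $Cd/\log(1/\theta)=o(d)$ singular values of $[\mathbf 1,\Xi]$ are below $\sqrt{\theta d}$. So $\|\Xi y\|\ge\sqrt{\theta d}\,\|y\|$ on a subspace of codimension $o(d)$. Impose the further constraints $\Xi_Iy=0$ and apply the Courant–Fischer theorem. All but $o(d)$ eigenvalues of $\Xi_{I^c}^\top\Xi_{I^c}$ are then at least $\theta d$.

It follows that $e$ is within $\sqrt\theta$ of a subspace of dimension $o(d)$ determined by $\Xi$ and $I$. There are $\exp(o(d))$ choices of $I$. For each fixed $\tau>0$, the set $T$ therefore contains a $\tau$-net of size $\exp(o(d))$ that depends only on the facet.

*Step 2: the remaining points.* Condition on the facet. By Lemma 3, we have $t\ge cd/n$, and there is a constant $r_0\in(0,1/20]$ with $r_0\|v\|\le t/2$. Put $\beta=\alpha r_0/8$. Call one of the other $n-d$ points *near* if

$$t<s-\langle v,\xi\rangle<(1+\beta)t.$$

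Fix a unit vector $e$, and project $\xi$ onto a plane containing $e$ and $v$. Consider the near points whose projection has norm at most $r_0$ and satisfies $\langle e,\xi\rangle\le-r_0/2$. Together with the coordinate $s$, these conditions define a three-dimensional region of volume at least $c\beta t$. It lies in $\{s>0\}$ and in the ball of radius $1/9$. By (F1), it has probability at least $c\beta t$.

A Chernoff bound and a union bound over the net now show the following. With high probability, each net point $e$ has at least $c_1\beta d$ near points with $\langle e,\xi\rangle\le-r_0/2$. The constant $c_1$ does not depend on $\tau$.

Next, $q\to0$ and the two-dimensional density bound give

$$E\exp\big(c|\langle e,\xi\rangle|\mathbf 1_{\rm near}\big)\le1+Ct\le1+Cd/n$$

for every unit $e$. A Chernoff bound and a $1/2$-net of the sphere imply that, with high probability,

$$\sup_{\|e\|=1}\sum_{j\text{ near}}|\langle e,\xi_j\rangle|\le C_1d.$$

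Moving $e$ by at most $\tau$ therefore changes $\langle e,\xi_j\rangle$ by more than $r_0/4$ for at most $4C_1\tau d/r_0$ near points. Choose $\tau$ so that this is less than $c_1\beta d$. Then every $e\in T$ has a near point with $\langle e,\xi_j\rangle\le-r_0/4$. On this point, $\hat w+(0,\alpha te)$ has margin at most

$$(1+\beta-\alpha r_0/4)t=(1-\beta)t<(1-\varepsilon)t .$$

This excludes every $e\in T$. ∎

### B.5 Proof of Theorem 3

Let $R$ be the distance from the origin to the boundary of $S$. The facet contains the disc of radius $R$ around $(t,0)$ in its hyperplane. The point of this hyperplane closest to the origin is within distance $t$ of $(t,0)$. Hence

$$R>t\quad\Longrightarrow\quad u=\hat w/\|\hat w\|,\quad\gamma\le t,\quad\rho\ge R-t.\tag{8}$$

Since $t=O_P(d/n)$, both assertions follow from (8) and Theorem 1(b) once we prove $1/R=O_P(d^5)$.

For $b\in\mathbb R^m$, put $y(b)=\Xi(\Xi^\top\Xi)^{-1}b$. The barycentric coordinates of $b$ are

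$$(1-\langle\mathbf 1,y(b)\rangle)\lambda+y(b).\tag{9}$$

They are positive if $|y_i(b)|\le\lambda_i/3$ for all $i$. Therefore $R\ge\frac13\sigma_{\min}(\Xi)\min_i\lambda_i$. We bound the two factors separately.

Put $r=\min\{1/20,\ t/(2\|v\|)\}$, and let $\bar\xi$ be the average row of $\Xi$. Note that $\|\bar\xi\|\le\|\Xi\|_{2\to1}/d$. Both $1/r$ and $\|\bar\xi\|$ are $O_P(1)$, by Lemma 3 if $d\to\infty$ and by (7) if $d$ is constant.

Condition on $(t,v)$ and the labels of the vertices. By (6), the density of $\Xi$ is proportional to

$$|\det[\mathbf 1,\Xi]|\,\mathbf 1\{0\in S\}\prod_i\psi_i(\xi_i).$$

Here $\psi_i(\xi)=\varphi(\pm(t+\langle v,\xi\rangle,\xi))\mathbf 1\{t+\langle v,\xi\rangle>0\}/\sup\varphi$. Each $\psi_i$ is log-concave and at most one. By (F1) and (F2), it is at least $e^{-Cd}$ on the ball of radius $r$. Thus, for $\eta\in(0,1/2)$,

$$\psi_i((1-\eta)\xi+\eta b)\ge e^{-C\eta d}\psi_i(\xi)\qquad\text{whenever }\|b\|\le r.\tag{10}$$

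*The smallest singular value.* Consider the map

$$\Xi\mapsto(1-\eta)\Xi+\eta r\,\Xi(\Xi^\top\Xi)^{-1/2}.$$

The matrix $\Xi(\Xi^\top\Xi)^{-1/2}$ is the gradient of the nuclear norm, which is convex and is smooth at matrices of full rank. The map is therefore injective, with Jacobian determinant at least $(1-\eta)^{dm}$.

It multiplies $\Xi$ on the right by a matrix that is at least $(1-\eta)I$. So it preserves $0\in S$ and multiplies $|\det[\mathbf 1,\Xi]|$ by at least $(1-\eta)^m$. The rows of $\Xi(\Xi^\top\Xi)^{-1/2}$ have norm at most one, so (10) applies. Every image has smallest singular value at least $\eta r$. Changing variables gives

$$\Pr(\sigma_{\min}(\Xi)\ge\eta r)\ge1-C\eta d^2.$$

*The smallest weight.* Fix $L\ge1$ and put $\varepsilon=\eta r/L$. On the event $\|\bar\xi\|\le L$, apply the linear map $\xi_i\mapsto(1-\eta)(\xi_i-\varepsilon\bar\xi)$. Its Jacobian determinant is $(1-\eta)^{dm}(1-\varepsilon)^m$. It multiplies $|\det[\mathbf 1,\Xi]|$ by $(1-\eta)^m$, and (10) again applies. The new barycentric coordinates of the origin are $(1-\varepsilon)\lambda_i+\varepsilon/d$. Hence

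$$\Pr\Big(\min_i\lambda_i\ge\frac{\eta r}{Ld}\Big)\ge(1-C\eta d^2)\Pr(\|\bar\xi\|\le L).$$

Take $L$ large and $\eta$ a small multiple of $d^{-2}$, and average over the conditioning. This proves $1/R=O_P(d^5)$. ∎

### B.6 Proof of Theorem 2

(a) Here $n/(\kappa d)\to\infty$. If $d$ is constant, Theorem 3 applies, so assume $d\to\infty$.

Combine Theorem 1(a), estimate (5), and the bound $\gamma\ge t/\|\hat w\|$. There is a deterministic $\varepsilon\to0$ such that, with high probability, every $w\in\mathcal W_\kappa$ has $\mu(w)\ge(1-\varepsilon)t$. Such a $w$ interpolates, so its first coordinate lies in $(0,1]$. Dividing by this coordinate can only increase $\mu(w)$.

By Lemma 4, for any fixed $\alpha$, every $w\in\mathcal W_\kappa$ is then proportional to $(1,-v+b)$ with $\|b\|<\alpha t$. For small $\alpha$, (F1) and Lemma 3(i) give

$$\operatorname{dis}(w,w')\le C\alpha d/n,\qquad\operatorname{err}(w)\ge cd/n\qquad\text{for all }w,w'\in\mathcal W_\kappa .$$

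Choose $\alpha$ small in terms of $\delta$.

(b) Here $n/d\to\infty$ and $\kappa d/n\to\infty$. Write $w=(w_1,w')$ and define

$$N(w)=\max\big\{|w_1|,\ \sqrt{\kappa^2-1}\,\|w'\|\big\}.$$

This norm has distortion $\kappa$. Since all $s_i>0$, increasing $w_1$ strictly increases $\mu(w)$. A maximizer with $N(w)=1$ therefore has $w_1=1$ and $\|w'\|\le1/\sqrt{\kappa^2-1}$. Its error is at most $C/\kappa=o(d/n)$.

On the other hand, the angle between $u$ and $\hat w$ is $o_P(d/n)$. This follows from the proof of (a) with $\kappa=2$ if $d\to\infty$, and from (8) if $d$ is constant. By (7), $1/\|v\|=O_P(n/d)$. Hence $1/\operatorname{err}(u)=O_P(n/d)$, and the ratio of the errors tends to zero in probability. ∎

## C Main proofs for Gaussian features

### C.1 The size of the facet

**Lemma 5.** For standard Gaussian features, with $d\to\infty$ and $n/d\to\infty$, both $d^2R$ and $1/(d^2R)$ are $O_P(1)$.

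*Proof.* Let $\zeta^+$ and $\zeta^-$ be the positive and negative parts of $\zeta$. Since $\langle\nu,\zeta\rangle=0$, Lemma 3(iv) gives $\|\zeta^\pm\|\ge c\sqrt d$ with high probability. Lemma 2 and Gaussian tails give $\|\zeta\|\le C\sqrt d$. Condition on $(t,v,\zeta)$ satisfying these bounds.

*Step 1: the conditional law.* Rotate so that $\Xi=[\zeta,\Gamma]$, where $\Gamma$ has $k=d-2$ columns. By (6), $\Gamma$ is a standard Gaussian matrix reweighted by $|\det[\mathbf 1,\Xi]|\mathbf 1\{0\in S\}$. Write

$$\Gamma=\zeta h^\top/\|\zeta\|+UM,$$

where the columns of $U=U(\nu)$ form an orthonormal basis of $\{\zeta,\nu\}^\perp$.

Before reweighting, $\pm\nu$ is uniform on the sphere of $\zeta^\perp$, and $h$ is standard Gaussian. The $k\times k$ matrix $M$ has density proportional to $|\det M|e^{-\|M\|_F^2/2}$, because it represents $k$ Gaussian vectors in $\mathbb R^{k+1}$ within their span. These three objects are independent.

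Since $|\det[\mathbf 1,\Xi]|=\|\nu\|_1\|\zeta\||\det M|$, they remain independent after reweighting. Now $\nu$ has density proportional to $\|\nu\|_1$ on the nonnegative part of its sphere, and $MM^\top$ is Wishart with $k+2$ degrees of freedom. Consequently, given $\nu$,

$$X_i:=\|M^{-1}U^\top e_i\|\quad\text{has the law of}\quad\|U^\top e_i\|/\chi_3,$$

where $\chi_3$ is a chi variable with three degrees of freedom.

For $b=(b_1,b')$, the vector in (9) is

$$y(b)=b_1\zeta/\|\zeta\|^2+UM^{-\top}(b'-b_1h/\|\zeta\|).$$

Write $y_i(b)=\langle a_i,b\rangle$. On the high-probability event $\|h\|\le2\sqrt d$,

$$X_i\le\|a_i\|\le C(1+X_i).\tag{11}$$

*Step 2: the weights.* Let $g$ be $\nu$ multiplied by an independent $\chi_d$ variable. Then $\lambda=g/\|g\|_1$, and $g$ has density proportional to $\|g\|_1e^{-\|g\|^2/2}$ on the cone $\mathcal C=\zeta^\perp\cap\mathbb R_+^d$. Let $Q$ be the law obtained by omitting the factor $\|g\|_1$.

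For each $i$, put $p=e_i+|\zeta_i|\zeta^\mp/\|\zeta^\mp\|^2$, using the part of $\zeta$ with sign opposite to $\zeta_i$. Then $p\in\mathcal C$ and $\|p\|\le C$. Translation by $\varepsilon p$ maps $\mathcal C$ into $\mathcal C\cap\{g_i\ge\varepsilon\}$ and increases $\|g\|_1$. Under either law,

$$\Pr(g_i\ge\varepsilon)\ge E\exp\big(-\varepsilon\langle g,p\rangle-\varepsilon^2\|p\|^2/2\big).$$

Thus $\Pr(g_i<\varepsilon)\le C\varepsilon(1+Eg_i+|\zeta_i|)$. Summing gives

$$\sum_i\Pr(g_i<\varepsilon)\le Cd\varepsilon\qquad\text{for all }\varepsilon>0.\tag{12}$$

In particular, $d/\|g\|_1=O_P(1)$ and $E_Q\|g\|_1\ge cd$. Since $E_Q\|g\|_1^2\le d^2$, Cauchy–Schwarz gives $\Pr(A)\le C\,Q(A)^{1/2}$ for events $A$ determined by $g$.

We next show that if $L\to\infty$ with $L\le d$, then with high probability at least five coordinates of $g$ are at most $L/d$. By the last inequality, we may work under $Q$.

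Form $\lfloor d/2\rfloor$ disjoint pairs of coordinates. In the plane of each pair, choose a unit vector orthogonal to $\zeta$. Condition on the component of $g$ orthogonal to all these vectors. The coefficients along them are then independent standard normals restricted to intervals. At a finite endpoint of an interval, one coordinate of the corresponding pair vanishes.

With high probability $\|g\|^2\le2d$, so at least $d/4$ pairs have norm at most $3$. The interval of each such pair has an endpoint of absolute value at most $3+3\sqrt2<8$. For any interval with such an endpoint, the coefficient falls within $L/d$ of it with conditional probability at least $cL/d$. Independence proves the claim.

*Step 3: the lower bound on $R$.* By (9), $R\ge r$ whenever $r\|a_i\|\le\lambda_i/3$ for all $i$. With high probability $\|g\|_1\le2d$. Given $g$, each $X_i$ is stochastically dominated by $1/\chi_3$, which has finite mean. By (11) and (12),

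$$\Pr(R<r)\le o(1)+\sum_i\Pr\big(g_i<Cdr(1+X_i)\big)\le o(1)+Cd^2r.$$

*Step 4: the upper bound on $R$.* Let $d^2r\to\infty$. To show that $R<r$ with high probability, we may decrease $r$ and assume $dr\to0$.

Apply Step 2 with $L=d\sqrt r$. Since $\sum_i(1-\|U^\top e_i\|^2)=2$, at most four indices have $\|U^\top e_i\|^2<1/2$. So we can choose an index $i$, depending only on $g$, with $g_i\le L/d$ and $\|U^\top e_i\|^2\ge1/2$. For this index,

$$\lambda_i=O_P(L/d^2)=o_P(r),\qquad1/\|a_i\|=O_P(1).$$

Take $b=-ra_i/\|a_i\|$. Then $|\langle\mathbf 1,y(b)\rangle|\le r\sum_j\|a_j\|=O_P(dr)=o_P(1)$, while $y_i(b)=-r\|a_i\|$. The $i$th coordinate in (9) is negative with high probability. Hence $b\notin S$ and $R<r$. ∎

### C.2 Proof of Theorem 4

(a) By Lemma 5 and $t=O_P(d/n)$, we have $R\ge6\kappa t$ with probability tending to one. Apply (8) and Theorem 1(b).

(b) The ray through $w^*$ meets the facet, and its angle with $\hat w$ tends to zero. By the construction in Appendix A.2, some quadratic norm of distortion $1+o(1)$ has its gradient at $\hat w$ pointing along $w^*$. So $\hat w$ satisfies the optimality condition for this norm and gives its max-margin direction.

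Suppose all quadratic norms of distortion at most $\kappa$ have the same max-margin direction. Then $u=\hat w/\|\hat w\|$ and $\gamma=t/\|\hat w\|$. Theorem 1(c) gives $\rho\ge3\kappa\gamma/8$.

The $\xi$-part of $\gamma u$ has norm at most $t\|v\|$. Projection from the facet onto the $\xi$-coordinates shrinks distances by a factor of at most $\|\hat w\|$. By Lemma 3, with high probability we would therefore have

$$R\ge\frac{3\kappa t}{8\|\hat w\|^2}-t\|v\|\ge\frac{\kappa t}4\ge\frac{c\kappa d}n .$$

Since $\kappa d^3/n\to\infty$, Lemma 5 shows that this event has probability tending to zero. ∎
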